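# Quasi Fejér Monotonicity and Convergence of the Proximal Method without Curvature Assumptions

Claude

*Autonomous unpublished manuscript*

Let $X$ be a complete metric space and $f$ a proper closed geodesically convex function on $X$ which has a minimizer and generates a gradient flow in the sense of the evolution variational inequality. Consider the proximal method with steps $\lambda_n$, where $t_n=\lambda_1+\dots+\lambda_n\to+\infty$. If $\sum(\lambda_n/t_n)^2<+\infty$, we prove that its iterates are quasi Fejér monotone, and that they converge when $f$ is well posed. For every other such sequence of steps, convergence fails for some Lipschitz $f$ of this class on a compact geodesic space. The positive result extends to Auslender's approximate method when the steps are bounded above and away from zero. Under the same conditions on steps and errors, the JKO scheme converges narrowly for every proper closed geodesically convex functional on $\mathcal P_2(\mathbb R^d)$ having a minimizer. Convexity along generalized geodesics is not needed.

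*Keywords:* Evolution variational inequality, Fejér monotonicity, geodesic convexity, JKO scheme, proximal method, Wasserstein space, well-posedness.

*2020 Mathematics Subject Classification:* 65K10, 90C48, 49Q22, 47J35.

## 1. Introduction

Let $(X,d)$ be a complete metric space and $f$ a proper closed function on $X$, convex along geodesics, with $S:=\operatorname{Argmin}f\neq\emptyset$. The proximal method generates a sequence by
$$x_n\in\operatorname{Argmin}\Big\{f+\frac1{2\lambda_n}d^2(\cdot,x_{n-1})\Big\},\qquad \lambda_n>0,\qquad t_n:=\lambda_1+\dots+\lambda_n\to+\infty .$$
In a Hilbert space this sequence converges weakly [16], [5], but not always strongly [9]. Lemaire [11] showed that well posedness restores strong convergence, also for Auslender's approximate method [3]. Half of his argument is purely metric: a quasi Fejér monotone minimizing sequence of a well posed function converges in any complete metric space. The other half, that the iterates are quasi Fejér monotone, uses the scalar product.

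The usual extensions of this second half rely on convexity of the squared distance. They cover Hadamard manifolds [8], CAT(0) spaces [4], and functionals on the Wasserstein space that are convex along *generalized* geodesics [14], [7]. In the Wasserstein space the method is the JKO scheme [10].

No such restriction appears in continuous time. A solution of the evolution variational inequality is always Fejér monotone, and solutions exist in many spaces of positive or mixed curvature. Accordingly, Naldi and Savaré [14] obtain weak convergence of the Wasserstein gradient flow under geodesic convexity, but require generalized geodesics for the proximal method. The closest link between the two without curvature assumptions is due to Muratori and Savaré [13]. For a constant step $\lambda$ they bound the distance between scheme and flow at time $t$ by a quantity of order $\sqrt{\lambda t}$, which grows with the horizon.

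We assume that the flow exists and impose no curvature condition on $X$. There are three main results.

First, the proximal sequence is quasi Fejér monotone and minimizing as soon as
$$\sum_{n=1}^{+\infty}\Big(\frac{\lambda_n}{t_n}\Big)^2<+\infty. \tag{1.1}$$
It therefore converges if $f$ is well posed. Condition (1.1) holds for all bounded steps and for $\lambda_n=n^\alpha$. For $\lambda_n=\exp(n^\alpha)$ it holds exactly when $\alpha<1/2$.

Second, (1.1) is **necessary** in this generality, although it plays no role in Lemaire's theorem. Whenever it fails, there is a Lipschitz convex function with a flow, on a compact geodesic space, for which a uniquely determined proximal sequence has a whole arc of cluster points.

Third, for steps bounded above and away from zero, the positive result holds for approximate minimization under Auslender's condition $\sum\sqrt{\lambda_n\epsilon_n}<+\infty$, the same condition as in a Hilbert space.

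Section 2 fixes the setting. Section 3 proves that (1.1) is sufficient, and section 4 that it is necessary. Section 5 treats approximate minimization. Section 6 applies the results to the JKO scheme on $\mathcal P_2(\mathbb R^d)$, where geodesic convexity alone provides the flow.

## 2. Notations and definitions

Closed means lower semicontinuous. Geodesics are minimizing and have constant speed on $[0,1]$. We call $f$ *convex* if any $x,y\in\operatorname{dom}f$ are joined by a geodesic $\gamma$ with $f(\gamma_\theta)\le(1-\theta)f(x)+\theta f(y)$ for all $\theta$. The slope and the proximal set are
$$|\partial f|(x):=\limsup_{u\to x}\frac{(f(x)-f(u))^+}{d(x,u)},\qquad \operatorname{prox}_{\lambda f}x:=\operatorname{Argmin}\Big\{f+\frac{d^2(\cdot,x)}{2\lambda}\Big\}.$$
A *proximal sequence* satisfies $x_n\in\operatorname{prox}_{\lambda_nf}x_{n-1}$ for $n\ge1$. We always assume $t_n\to+\infty$. The function $f$ is *well posed* if $S\ne\emptyset$ and $f(x_n)\to\min f$ implies $d(x_n,S)\to0$.

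**Definition 2.1** ([11]). A sequence $\{x_n\}$ is quasi Fejér monotone with respect to $S$ ($S$-QFM) if there are summable $e_n\geq0$ with $d(x_n,z)\le d(x_{n-1},z)+e_n$ for all $z\in S$ and $n\geq1$.

**Theorem 2.2** ([11], theorem 5.3). *If $X$ is complete, $S$ is closed and nonempty, $\{x_n\}$ is $S$-QFM and $d(x_n,S)\to0$, then $\{x_n\}$ converges to a point of $S$.*

**Definition 2.3.** A proper closed function $f$, bounded from below, *has a flow* if from every $x\in\operatorname{dom}f$ there starts a continuous curve $t\mapsto U_tx\in\operatorname{dom}f$ satisfying the evolution variational inequality
$$d^2(U_tx,z)-d^2(U_sx,z)\le2\int_s^t\big(f(z)-f(U_rx)\big)\,dr,\qquad 0\le s\le t,\quad z\in\operatorname{dom}f. \tag{2.1}$$

Our standing hypothesis is:

**(H)** *$X$ is complete, and $f$ is proper, closed and convex, has a minimizer, and has a flow.*

**Remark 2.4.** Flows exist for closed convex functions on complete CAT(0) spaces [12] and for the entropy on the Wasserstein space of an RCD$(0,\infty)$ space [2]. See [17] for lower curvature bounds. A $C^2$ convex function with a minimizer on an arbitrary complete finite dimensional Riemannian manifold also satisfies (H). Indeed its gradient curves satisfy (2.1) by the first variation formula, so they stay bounded and are global.

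We use the following standard facts ([13], theorems 3.3 and 3.5), valid for $x,u\in\operatorname{dom}f$ and $t>0$.

**(F1)** The distance between two solutions of (2.1) is nonincreasing. Thus $U_t$ is a nonexpansive semigroup, and it fixes the points of $S$.

**(F2)** The function $g_x(t):=|\partial f|^2(U_tx)$ is finite and nonincreasing, and $f(x)-f(U_tx)=\int_0^tg_x$.

**(F3)** $f(U_tx)\le f(u)+d^2(x,u)/(2t)$ and $g_x(t)\le|\partial f|^2(u)+d^2(x,u)/t^2$.

From (2.1) and (F2), for all $z\in\operatorname{dom}f$,
$$d^2(U_tx,z)\le d^2(x,z)-2t\big(f(x)-f(z)\big)+I_x(t),\qquad I_x(t):=2\int_0^t(t-s)g_x(s)\,ds. \tag{2.2}$$

## 3. Quasi Fejér monotonicity and convergence

**Lemma 3.1.** *Assume (H). Let $x\in\operatorname{prox}_{\lambda f}x'$, $v:=d(x',x)/\lambda$ and $t>0$. There exists $w\in X$ such that*
$$d^2(w,z)\le d^2(x,z)-2t\big(f(x)-f(z)\big)+t^2v^2,\qquad\forall z\in\operatorname{dom}f. \tag{3.1}$$

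**Proof.** Minimality of $x$ and the triangle inequality give $f(x)-f(u)\le v\,d(x,u)+d^2(x,u)/(2\lambda)$ for all $u$. So $|\partial f|(x)\le v$, and (F3) with $u=x$ gives $g_x\le v^2$. Take $w=U_tx$ in (2.2). □

For a proximal sequence put $v_n:=d(x_n,x_{n-1})/\lambda_n$ and $r_n:=f(x_n)-\min f$. For $n\ge2$, let $w_n$ be given by (3.1) with $x=x_{n-1}$, $v=v_{n-1}$ and $t=\lambda_n$. The next lemma is the one step comparison behind the error estimates of [13]. It uses only convexity and (3.1).

**Lemma 3.2.** *For $n\geq 2$ we have $r_{n-1}-r_n\ge\lambda_nv_n^2$, $v_n\le v_{n-1}$ and*
$$d(w_n,x_n)\le\eta_n:=\lambda_n\sqrt{v_{n-1}^2-v_n^2}.$$

**Proof.** Compare $x_n$ with the point of parameter $\theta$ on a geodesic from $x_n$ to $x_{n-1}$ along which the convexity inequality holds:
$$\tfrac12\lambda_nv_n^2\le\theta(r_{n-1}-r_n)+\tfrac12(1-\theta)^2\lambda_nv_n^2 .$$
The first order terms as $\theta\to0$ give the first claim. Then (3.1) with $z=x_n$ gives
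$$d^2(w_n,x_n)\le\lambda_n^2v_n^2-2\lambda_n^2v_n^2+\lambda_n^2v_{n-1}^2. \qquad\square$$

To sum the $\eta_n$, fix $z\in S$ and define $R_n\ge0$ by
$$R_n^2:=d^2(x_n,z)+2t_nr_n+t_n^2v_n^2 .$$
This is the discrete form of a classical Lyapunov function of the flow (see [1], chapter 4). It dissipates a large multiple of $\eta_n^2$, which we set against the error $\eta_n$.

**Proposition 3.3.** *Let $n\ge2$ and suppose $q_n:=\lambda_n/t_{n-1}<1$. For every $c\ge1$,*
$$R_n+(c-1)\eta_n\le R_{n-1}\Big(1+\frac{c^2q_n^2}{1-q_n^2}\Big)^{1/2}.$$

**Proof.** Use (3.1), the bound $r_n\le r_{n-1}-\lambda_nv_n^2$ and the identity $t_n^2-2t_n\lambda_n=t_{n-1}^2-\lambda_n^2$. They give
$$\begin{aligned}d^2(w_n,z)+2t_nr_n+t_n^2v_n^2&\le d^2(x_{n-1},z)+2t_{n-1}r_{n-1}+\lambda_n^2v_{n-1}^2+(t_{n-1}^2-\lambda_n^2)v_n^2\\&=R_{n-1}^2-A\eta_n^2,\end{aligned}$$
where $A:=q_n^{-2}-1>0$. Since $d(x_n,z)\le d(w_n,z)+\eta_n$, we get
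$$R_n+(c-1)\eta_n\le\sqrt{R_{n-1}^2-A\eta_n^2}+c\,\eta_n\le R_{n-1}\sqrt{1+c^2/A},$$
by the Cauchy-Schwarz inequality. □

**Theorem 3.4.** *Assume (H) and (1.1). Every proximal sequence is $S$-QFM, and $f(x_n)-\min f$ and $|\partial f|(x_n)$ are $O(1/t_n)$. If $f$ is well posed, or if the closed balls of $X$ are compact, the sequence converges to a minimizer of $f$.*

**Proof.** By (1.1), $\sum q_n^2<+\infty$. Choose $m\geq1$ such that $q_n\le1/2$ for $n>m$. For these $n$, proposition 3.3 with $c=2$ gives $R_n+\eta_n\le(1+3q_n^2)R_{n-1}$. By induction,
$$R_n+\sum_{k=m+1}^n\eta_k\le R_m\prod_{k>m}(1+3q_k^2)<+\infty .$$
So $\{R_n\}$ is bounded, which gives both rates, and $\sum\eta_n<+\infty$.

Let $z\in S$ be arbitrary and $n\ge2$. As $r_{n-1}\ge\lambda_nv_n^2$, (3.1) gives $d^2(w_n,z)\le d^2(x_{n-1},z)+\eta_n^2$. Hence
$$d(x_n,z)\le d(x_{n-1},z)+2\eta_n .$$
Definition 2.1 holds with $e_1=d(x_0,x_1)$ and $e_n=2\eta_n$ for $n\ge2$.

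The sequence is bounded and minimizing. Under either additional assumption $d(x_n,S)\to0$, and theorem 2.2 applies. □

**Corollary 3.5.** *Assume (H) and $\lambda_n=\lambda$. For all $z\in S$ and $n\ge1$,*
$$d(x_n,z)\le4\,d(x_0,z),\qquad f(x_n)-\min f\le\frac{8\,d^2(x_0,S)}{(n+1)\lambda}.$$

**Proof.** Proposition 3.3 uses only $t_n-t_{n-1}=\lambda_n$ and $t_{n-1}>\lambda_n$, so we may apply it with $t_n=(n+1)\lambda$ and $q_n=1/n$. Minimality of $x_1$ gives $2\lambda r_1+\lambda^2v_1^2\le d^2(x_0,z)$. Hence $d(x_1,z)\le2d(x_0,z)$ and $R_1^2\le8d^2(x_0,z)$. Taking $c=1$ and using $\prod_{n\ge2}(1-n^{-2})=1/2$, we get $R_n^2\le16\,d^2(x_0,z)$. □

## 4. Necessity of the step size condition

**Theorem 4.1.** *Suppose that (1.1) fails. There exist a compact geodesic space $X$, a Lipschitz function $f$ satisfying (H) and a point $x_0$ such that the proximal sequence starting at $x_0$ exists, is unique and is minimizing, but does not converge.*

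We start from a linear function on a product of planar sets. Its gradient curve turns a corner during each proximal step, and the proximal step cuts that corner. We then add one coordinate and change the metric so that cutting the corner shifts this coordinate, while the flow leaves it fixed.

### 4.1. The space and the flow

Put $p_k:=\lambda_k/t_k$, $P_k:=p_1^2+\dots+p_k^2$, $\sigma_k:=p_k/(t_kP_k)$ and $h_k:=\sigma_k\lambda_k$. Since $P_k\to+\infty$, the Abel-Dini theorem gives
$$\sum\sigma_k^2t_k^2=\sum\frac{p_k^2}{P_k^2}<+\infty,\qquad\sum h_k=\sum\frac{p_k^2}{P_k}=+\infty .$$
Moreover $0<h_k\le1$ and $h_k\to0$. Define $\zeta_0:=0$ and $\zeta_k:=\zeta_{k-1}+\kappa_kh_k/12$. The signs $\kappa_k$ are $+1$ until the sequence reaches or passes $1$, then $-1$ until it reaches or passes $0$, and so on. Then $\zeta_k\in[-1,2]$, and the cluster set of $\{\zeta_k\}$ is $[0,1]$.

Consider the planar sets
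$$D_k:=\{(a,b):0\le b\le h_k/6,\ b\le a\le\sigma_kt_k\},\qquad G_k:=\{(a,b)\in D_k:\ a>b,\ b<h_k/6\}.$$
The product $K:=\prod_kD_k$ is a compact convex subset of $\ell^2$, with points $y=(y_k)$, $y_k=(a_k,b_k)$. The vector $\sigma:=((\sigma_k,0))_k$ belongs to $\ell^2$. Let
$$X:=K\times[-1,2],\qquad f(y,\zeta):=\langle\sigma,y\rangle=\sum_k\sigma_ka_k .$$
Then $S=\{0\}\times[-1,2]$. For a curve $\gamma=(y,\zeta):[0,1]\to X$ that is Lipschitz for the Hilbert norm, set
$$\mathcal A(\gamma):=\int_0^1\Big(\|\dot y\|^2+\dot\zeta^2+\sum_k\mathbf 1_{G_k}(y_k)\,(\dot\zeta+\kappa_k\dot b_k)^2\Big)ds\in[0,+\infty].$$
We call the terms of the last sum the coupling terms. Let $d^2(x,x')$ be the infimum of $\mathcal A$ over the curves joining $x$ and $x'$.

**Lemma 4.2.** *$(X,d)$ is a compact geodesic space, and $f$ is Lipschitz.*

**Proof.** The function $d$ is symmetric and dominates the Hilbert distance. Traversing two curves in times $\theta$ and $1-\theta$ gives the action $\mathcal A_1/\theta+\mathcal A_2/(1-\theta)$. Optimizing in $\theta$ yields the triangle inequality.

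A segment with $\zeta$ constant has action at most $2\|y-y'\|^2$. If $y$ is constant and $y_k=0$ for $k>N$, the segment from $\zeta$ to $\zeta'$ has action at most $(N+1)|\zeta-\zeta'|^2$. By first setting the coordinates $k>N$ to zero, we obtain
$$d\big((y,\zeta),(y',\zeta')\big)\le\sqrt2\,\|y-y'\|+2\sqrt2\Big(\sum_{k>N}(\operatorname{diam}D_k)^2\Big)^{1/2}+\sqrt{N+1}\,|\zeta-\zeta'|$$
for every $N$. So $d$ is finite and induces the Hilbert topology. Thus $X$ is compact, and $f$ is $\|\sigma\|$-Lipschitz.

Finally, $d^2(\gamma_0,\gamma_{1/2})+d^2(\gamma_{1/2},\gamma_1)\le\mathcal A(\gamma)/2$. By compactness any two points have a midpoint, and a complete space with midpoints is geodesic. □

Define $U_t(y,\zeta):=(\operatorname{proj}_K(y-t\sigma),\zeta)$, the projection being taken in $\ell^2$. Its $k$-th component is $(a_k-\sigma_kt,\,b_k)$ if $\sigma_kt\le a_k-b_k$. Otherwise it is $(m,m)$ with $m=(a_k+b_k-\sigma_kt)^+/2$. So each component moves horizontally to the diagonal and then slides to the origin, and $U_t$ is a continuous semigroup.

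**Lemma 4.3.** *$U_t$ is a flow of $f$, and $f$ is convex.*

**Proof.** We deform curves by the flow, as in [15], [6]. Let $\gamma=(y,\zeta)$ run from $x'$ to $x$, and let $\tilde\gamma_s:=U_{st}\gamma_s=(\tilde y(s),\zeta(s))$. This curve runs from $x'$ to $U_tx$. Since projections are nonexpansive, $\|\dot{\tilde y}\|\le\|\dot y-t\sigma\|$ a.e.

On the set where $\tilde y_k\in G_k$ we have $y_k\in G_k$ and $\tilde b_k=b_k$, hence $\dot{\tilde b}_k=\dot b_k$ a.e. So no coupling term increases. Expanding $\|\dot y-t\sigma\|^2$, integrating and taking the infimum over $\gamma$, we get
$$d^2(U_tx,x')\le d^2(x,x')+2t\big(f(x')-f(x)\big)+t^2\|\sigma\|^2. \tag{4.1}$$
Summing (4.1) along an orbit, over partitions whose mesh tends to $0$, gives (2.1).

Now let $\gamma$ be a geodesic of length $\ell$. Apply (4.1) with $x=\gamma_\theta$ and $x'=\gamma_0,\gamma_1$, with weights $1-\theta$ and $\theta$. Every $w$ satisfies $(1-\theta)d^2(w,\gamma_0)+\theta d^2(w,\gamma_1)\ge\theta(1-\theta)\ell^2$, with equality at $w=\gamma_\theta$. Therefore
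$$0\le2t\big((1-\theta)f(\gamma_0)+\theta f(\gamma_1)-f(\gamma_\theta)\big)+t^2\|\sigma\|^2 .$$
Divide by $t$ and let $t\to0$. □

### 4.2. The proximal sequence

With $t_0=0$, define $x_n:=(y^n,\zeta_n)$ by
$$y^n_k:=0\quad(k\le n),\qquad y^n_k:=\big(\sigma_k(t_k-t_n-\lambda_k/2),\ h_k/6\big)\quad(k>n).$$

**Lemma 4.4.** $\operatorname{prox}_{\lambda_nf}x_{n-1}=\{x_n\}$ *for all $n\ge1$.*

**Proof.** Let $\gamma$ start at $x_{n-1}$. Drop the coupling terms with $k\ne n$ and apply Jensen's inequality:
$$\mathcal A(\gamma)+2\lambda_nf(\gamma_1)\ge\sum_{k\ne n}\Big(|y_k(1)-y_k^{n-1}|^2+2\lambda_n\sigma_ka_k(1)\Big)+h_n^2J. \tag{4.2}$$
Here, in the variables $(a,b):=y_n/h_n$ and $c:=\kappa_n(\zeta-\zeta_{n-1})/h_n$,
$$J:=\int_0^1L\,ds+2a(1),\qquad L:=\dot a^2+\dot b^2+\dot c^2+\mathbf 1_{\{a>b,\ b<1/6\}}(\dot c+\dot b)^2,$$
and $(a,b,c)$ starts at $(\frac12,\frac16,0)$. The $k$-th term of the sum in (4.2) has the unique minimizer $\operatorname{proj}_{D_k}(y_k^{n-1}-\lambda_n(\sigma_k,0))=y_k^n$.

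We claim that, almost everywhere,
$$L\ge-\dot a-\tfrac12\dot b-\tfrac7{24}+\tfrac1{10}\big(\dot c+\tfrac12\dot b\big)^2. \tag{4.3}$$

1. Where $a>b$ and $b<1/6$, we have $L=\dot a^2+\frac32\dot b^2+2(\dot c+\frac12\dot b)^2$. Use $\dot a^2\ge-\dot a-\frac14$ and $\frac32\dot b^2\ge-\frac12\dot b-\frac1{24}$.
2. Where $b=1/6$, we have $\dot b=0$ a.e. Then $L=\dot a^2+\dot c^2$, and (4.3) follows from the same bound on $\dot a^2$.
3. Where $a=b$, we have $\dot a=\dot b$ a.e. and $L=2\dot b^2+\dot c^2$. Use $(\dot c+\frac12\dot b)^2\le2\dot c^2+\frac12\dot b^2$ and $\frac{39}{20}\dot b^2+\frac32\dot b+\frac7{24}\ge0$. The last quadratic has discriminant $-1/40$.

Integrating (4.3) and using Jensen's inequality again,
$$J\ge\tfrac7{24}+a(1)-\tfrac12b(1)+\tfrac1{10}\Big(c(1)+\tfrac12b(1)-\tfrac1{12}\Big)^2 .$$
Since $0\le b\le a$, the right side is at least $7/24$, with equality only at the endpoint $(0,0,\frac1{12})$.

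Thus $d^2(x_{n-1},x)+2\lambda_nf(x)$ is bounded below by a function of $x$ whose unique minimizer is $x_n$. On the straight segment from $x_{n-1}$ to $x_n$, no component $y_k$ with $k\ne n$ meets $G_k$, and $J=7/24$. So the bound is attained at $x_n$. □

**Proof of theorem 4.1.** Lemmas 4.2 and 4.3 give (H), and lemma 4.4 identifies the proximal sequence. As $y^n\to0$, it is minimizing, and its cluster set is $\{0\}\times[0,1]$. □

**Corollary 4.5.** *For positive steps with $t_n\to+\infty$, the following are equivalent.*

(i) *Condition (1.1) holds.*

(ii) *For all $X$ and $f$ satisfying (H), every proximal sequence is $S$-QFM.*

(iii) *For all $X$ and all well posed $f$ satisfying (H), every proximal sequence converges to a minimizer.*

(iv) *Statement (iii) holds for compact geodesic $X$ and Lipschitz $f$.*

**Proof.** By theorem 3.4, (i) implies the other statements. If (i) fails, the function of theorem 4.1 is well posed by compactness, so (iii) and (iv) fail. By theorem 2.2, (ii) fails too. □

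## 5. Approximate minimization

In this section (H) holds, $0<\underline\lambda\le\lambda_n\le\overline\lambda$, and
$$x_n\in\epsilon_n\text{-}\operatorname{Argmin}\Big\{f+\frac1{2\lambda_n}d^2(\cdot,x_{n-1})\Big\},\qquad n\geq1. \tag{5.1}$$
Such points always exist when $\epsilon_n>0$. Discarding one term if necessary, we assume $x_0\in\operatorname{dom}f$. Put
$$\delta_n:=\sqrt{2\lambda_n\epsilon_n}\quad(n\geq1),\qquad\delta_0:=\big(d^2(x_0,S)+2\overline\lambda(f(x_0)-\min f)\big)^{1/2},$$
and $e_n:=d(x_n,U_{\lambda_n}x_{n-1})$. The letter $C$ denotes constants depending only on $\underline\lambda$ and $\overline\lambda$.

**Theorem 5.1.** *Under these assumptions, $\sum_{n\ge1}e_n\le C\sum_{n\ge0}\delta_n$. If $\sum\sqrt{\lambda_n\epsilon_n}<+\infty$, then $\{x_n\}$ is $S$-QFM and minimizing. If in addition $f$ is well posed, or the closed balls of $X$ are compact, then $\{x_n\}$ converges to a minimizer.*

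The speeds $v_n$ are no longer monotone. We replace $v_n^2$ by a quantity that errors can raise only to second order, and then show that such a rise is short lived.

### 5.1. A stable substitute for the speed

For $x\in\operatorname{dom}f$ let
$$M_\lambda(x):=\lambda^{-2}\sup_{u\in\operatorname{dom}f}\big[2\lambda(f(x)-f(u))-d^2(x,u)\big]\in[0,+\infty).$$
This is nonincreasing in $\lambda$. Indeed, if $\lambda<\lambda'$, replace a competitor $u$ for $M_{\lambda'}$ by the point of parameter $\lambda/\lambda'$ on a geodesic from $x$ to $u$, and use convexity. Set $Q_0:=0$ and $Q_n:=M_{\lambda_n}(x_{n-1})$. Then (5.1) reads
$$2\lambda_n\big(f(x_{n-1})-f(x_n)\big)-d^2(x_{n-1},x_n)\ge\lambda_n^2Q_n-\delta_n^2. \tag{5.2}$$
We write $g_n,I_n$ for $g_{x_n},I_{x_n}$.

**Lemma 5.2.** *For $n\ge0$ and $r>0$,*
$$g_n(r)\le Q_n+\delta_n^2/r^2,\qquad I_n(r)\le Q_nr^2+\delta_n^2\,r/\underline\lambda .$$

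**Proof.** For $n=0$, use (F3) with $u\in S$, and $I_0(r)\le2r(f(x_0)-\min f)$.

Let $n\ge1$ and $\lambda=\lambda_n$. By (F2), $I_n'(r)=2(f(x_n)-f(U_rx_n))$. Test $M_{\lambda+r}(x_{n-1})\le Q_n$ with $u=U_rx_n$, then use (2.2) with $z=x_{n-1}$ and (5.2):
$$\begin{aligned}(\lambda+r)^2Q_n&\ge2(\lambda+r)\big(f(x_{n-1})-f(U_rx_n)\big)-d^2(x_{n-1},U_rx_n)\\&\ge\lambda^2Q_n-\delta_n^2+(\lambda+r)I_n'(r)-I_n(r).\end{aligned}$$
Hence
$$(\lambda+r)I_n'(r)-I_n(r)\le(2\lambda r+r^2)Q_n+\delta_n^2 .$$
The left side equals $2\int_0^r(\lambda+s)g_n(s)\,ds\ge(2\lambda r+r^2)g_n(r)$, which proves the first bound. The same inequality says that the derivative of $(I_n(r)-Q_nr^2)/(\lambda+r)$ is at most $\delta_n^2/(\lambda+r)^2$. Integrating from $0$ proves the second. □

Put $\beta_0:=\delta_0$ and $\beta_n:=\delta_n+\delta_{n-1}+\sqrt{(Q_{n-1}-Q_n)^+}$. Apply (2.2) at $x_{n-1}$ with $z=x_n$, together with (5.2) and lemma 5.2. This gives
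$$e_n^2\le\lambda_n^2(Q_{n-1}-Q_n)+C(\delta_n^2+\delta_{n-1}^2).$$
Consequently
$$e_n\le C\beta_n,\qquad(Q_n-Q_{n-1})^+\le C(\delta_n+\delta_{n-1})^2. \tag{5.3}$$
Also, by (F1),
$$d(x_j,U_{t_j-t_i}x_i)\le e_{i+1}+\dots+e_j,\qquad i<j. \tag{5.4}$$

**Lemma 5.3.** *For $0\le a<n$,*
$$Q_n\le Q_a+C\Big(\sum_{p=a}^n\frac{\beta_p}{n+1-p}\Big)^2 .$$

**Proof.** Let $m=n-1$, $\lambda=\lambda_n$ and $\Gamma:=g_m(\lambda/2)$.

1. We first compare $Q_n$ with $\Gamma$. The left side of (2.2) is nonnegative for every $z$, so $\lambda^2Q_n\le I_m(\lambda)$. As $g_m$ is nonincreasing,
$$I_m(\lambda)-\lambda^2\Gamma\le2\int_0^{\lambda/2}(\lambda-s)(g_m(s)-\Gamma)\,ds\le3\Big(I_m(\lambda/2)-\frac{\lambda^2}4\Gamma\Big).$$
For the last inequality, the difference of the two sides is $2\int_0^{\lambda/2}(\frac\lambda2-2s)(g_m(s)-\Gamma)\,ds$. It is nonnegative because both factors are nonincreasing and the first has mean zero. Lemma 5.2 now gives $4(Q_n-\Gamma)\le3(Q_m-\Gamma)+C\delta_m^2$. Hence
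$$Q_n\le\Gamma+3(Q_m-Q_n)+C\delta_m^2\le\Gamma+C\beta_n^2 .$$

2. We now compare $\Gamma$ with $Q_a$. Let $N_k:=\lfloor(m-a)/2^k\rfloor$ and $i_k:=m-N_k$, and let $l\geq0$ be the first index with $N_l=0$. Put $\tau_k:=t_{i_{k+1}}-t_{i_k}$ for $k<l$, $\tau_l:=\lambda/2$, and $\Gamma_k:=g_{i_k}(\tau_k)$. Then $\Gamma_l=\Gamma$, and $\Gamma_0\le Q_a+\delta_a^2/\tau_0^2$ by lemma 5.2. For $1\le k\le l$, (F3) with $u=U_{\tau_{k-1}}x_{i_{k-1}}$ and (5.4) give
$$\Gamma_k\le\Gamma_{k-1}+\tau_k^{-2}\Big(\sum_{i_{k-1}<p\le i_k}e_p\Big)^2 .$$
We have $\tau_k\ge\underline\lambda(N_k+1)/3$ for all $k\le l$. Moreover $n+1-p\le2(N_k+1)$ in this sum, and $n+1-a\le2(N_0+1)$. Add these inequalities, use $e_p\le C\beta_p$, and bound a sum of squares by the square of the sum. Together with step 1, this proves the lemma. □

### 5.2. Proof of theorem 5.1

Fix $N$, and put $B:=\sum_{n=0}^N\beta_n$ and $\Delta:=\sum_{n=0}^N\delta_n$. We show that $B\le C\Delta$.

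For $q>0$, an *excursion above $q$ ending at $n$* is a nonempty set $\{a+1,\dots,n-1\}$ on which $Q_j>q$, with $Q_a\le q$ and $Q_n\le q$. Since $Q_0=0$, the levels $q$ having an excursion that ends at $n$ form a set of measure $(Q_{n-1}-Q_n)^+$. Say that an excursion has *class $k$* if its cardinality lies in $[2^k,2^{k+1})$. Splitting by class, we write
$$(Q_{n-1}-Q_n)^+=\sum_{k\ge0}m_{n,k}.$$

Fix $k$, and cut $\{1,\dots,N\}$ into consecutive blocks $W=\{w,\dots,w+2^k-1\}$, the last one possibly shorter. Put $W^*:=[w-2^{k+1},w+2^k-1]\cap\{0,\dots,N\}$. Let $E$ be the set of levels having an excursion of class $k$ that ends in $W$. Every such excursion contains $w-1$. So each level has at most one, and the measure of $E$ is $|E|=\sum_{n\in W}m_{n,k}$.

Let $q<q'$ belong to $E$. The corresponding excursions are nested. Hence there is $a\in W^*$ with $Q_a\le q$, and there are $2^k$ consecutive indices $j\in W^*$ with $j>a$ and $Q_j>q'$. We bound $\sqrt{q'-q}\le\sqrt{Q_j-Q_a}$ in two ways: by summing (5.3), and by averaging the bound of lemma 5.3 over these $j$. The second way produces harmonic sums of at most $2^k$ terms. We obtain
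$$\sqrt{|E|}\le C\min\Big\{\sum_{p\in W^*}\delta_p,\ \ (k+1)2^{-k}\sum_{p\in W^*}\beta_p\Big\}.$$

By the Cauchy-Schwarz inequality, $\sum_{n\in W}\sqrt{m_{n,k}}\le2^{k/2}\sqrt{|E|}$. Each index belongs to at most three of the sets $W^*$, so
$$\sum_{n=1}^N\sqrt{m_{n,k}}\le C\min\big\{2^{k/2}\Delta,\ (k+1)2^{-k/2}B\big\}.$$
Therefore, for every $k_0$,
$$B\le2\Delta+C\Delta\sum_{k\le k_0}2^{k/2}+CB\sum_{k>k_0}(k+1)2^{-k/2}.$$
Choose $k_0$ so that the last term is at most $B/2$. Then $B\le C\Delta$. With (5.3), letting $N\to+\infty$ proves the first assertion.

Assume now that $\sum\delta_n<+\infty$. By (F1), $d(x_n,z)\le d(x_{n-1},z)+e_n$ for $z\in S$, so the sequence is $S$-QFM. For $n>m$, test (5.1) at step $n+1$ with the point $U_{t_n-t_m}x_m$. By (F3) and (5.4),
$$f(x_{n+1})\le\min f+\frac{d^2(x_m,S)}{2(t_n-t_m)}+\frac1{2\underline\lambda}\Big(\sum_{p>m}e_p\Big)^2+\epsilon_{n+1}.$$
Letting $n\to+\infty$ and then $m\to+\infty$ shows that the sequence is minimizing. Convergence follows as in theorem 3.4. □

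**Remark 5.4.** The condition on the errors cannot be weakened. For $f=0$ on $\mathbb R$, the sequence $x_n=x_{n-1}+\delta_n$ satisfies (5.1).

## 6. The JKO scheme

Let $X=\mathcal P_2(\mathbb R^d)$ with the Wasserstein distance $d=W_2$. Let $f$ be proper, closed and convex, with $S\ne\emptyset$. Bounded sequences in $X$ have narrowly convergent subsequences. We use two results of Naldi and Savaré [14]: if $\{\mu_n\}$ is bounded in $X$ and converges narrowly to $\mu$, then
$$f(\mu)\le\liminf f(\mu_n), \tag{6.1}$$
$$W_2^2(\mu,\nu)+\liminf W_2^2(\mu_n,\mu)\le\liminf W_2^2(\mu_n,\nu),\qquad\forall\nu\in X. \tag{6.2}$$
By (6.1) and the narrow lower semicontinuity of $W_2$, proximal sets are nonempty.

The next proposition belongs to the generation theory of Savaré [17]. We include a proof for completeness.

**Proposition 6.1.** *$f$ has a flow, so (H) holds.*

**Proof.** 1. We check (3.1) directly. Let $\mu\in\operatorname{prox}_{\lambda f}\mu'$ and let $(Y',Y)$ be an optimal coupling of $(\mu',\mu)$. Put $V:=(Y'-Y)/\lambda$, and let $w$ be the law of $Y-tV$.

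Let $\nu\in\operatorname{dom}f$. A geodesic from $\mu$ to $\nu$ satisfying the convexity inequality consists of the laws of $(1-\theta)Y+\theta Z$, for an optimal coupling $(Y,Z)$ ([1], theorem 7.2.2). By gluing, we may take $Y',Y,Z$ on one probability space. Minimality of $\mu$ gives
$$\mathbb E|Y'-Y|^2\le2\lambda\theta\big(f(\nu)-f(\mu)\big)+\mathbb E|Y'-Y-\theta(Z-Y)|^2 .$$
As $\theta\to0$ this yields $\mathbb E\langle V,Z-Y\rangle\le f(\nu)-f(\mu)$. Expanding $W_2^2(w,\nu)\le\mathbb E|Y-tV-Z|^2$ proves (3.1).

2. Let $x_0\in\operatorname{prox}_{\lambda_0f}x'$ for some $x'$ and $\lambda_0$, and put $v_0:=d(x',x_0)/\lambda_0$. Run the method from $x_0$ with a constant step $\lambda\le1$, and set $u^\lambda(t):=x_{\lceil t/\lambda\rceil}$. Lemma 3.2 applies from $n=1$ on. Thus $v_n\le v_0$, and $\sum_{n\lambda\le T}\eta_n\le v_0\sqrt{\lambda T}$ by the Cauchy-Schwarz inequality.

We have $d^2(x_n,z)\le d^2(w_n,z)+2\eta_nd(x_n,z)$ and $f(x_n)\le f(x_{n-1})$. So, for $n\lambda\le T$ and $z\in\operatorname{dom}f$ in a fixed bounded set, (3.1) gives
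$$d^2(x_n,z)\le d^2(x_{n-1},z)+2\lambda\big(f(z)-f(x_n)\big)+\omega_n, \tag{6.3}$$
where the $\omega_n\ge0$ are independent of $z$ and $\sum_{n\lambda\le T}\omega_n=O(\sqrt\lambda)$.

For an integer $j\ge1$ put $y_n:=u^{\lambda/j}(n\lambda)$. Summing (6.3) over groups of $j$ steps shows that $\{y_n\}$ also satisfies (6.3), with errors of sum $O(\sqrt\lambda)$ uniformly in $j$. Take $z=y_{n-1}$ in the inequality for $x_n$ and $z=x_n$ in the one for $y_n$. Adding and summing in $n$,
$$d^2(x_n,y_n)\le2\lambda\big(f(x_0)-\min f\big)+O(\sqrt\lambda).$$
Also $d(u^\lambda(t),u^\lambda(s))\le v_0(|t-s|+\lambda)$. Hence, along $\lambda=2^{-k}$, the curves $u^\lambda$ converge locally uniformly to a Lipschitz curve starting at $x_0$. By (6.3), closedness of $f$ and Fatou's lemma, this curve satisfies (2.1), and $f\le f(x_0)$ along it.

3. Let $x\in\operatorname{dom}f$ and $x^k\in\operatorname{prox}_{f/k}x$. Then $f(x^k)\le f(x)$ and $d^2(x^k,x)\le2(f(x)-\min f)/k$. By (F1), the solutions starting at $x^k$ converge uniformly. Their limit stays in $\operatorname{dom}f$ and satisfies (2.1), again by closedness and Fatou's lemma. □

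**Theorem 6.2.** *Let $f$ be a proper closed geodesically convex functional on $\mathcal P_2(\mathbb R^d)$ having a minimizer. Let $\{\mu_n\}$ be either*

(i) *a proximal sequence whose steps satisfy $t_n\to+\infty$ and (1.1), or*

(ii) *a sequence satisfying (5.1) with $0<\underline\lambda\le\lambda_n\le\overline\lambda$ and $\sum\sqrt{\lambda_n\epsilon_n}<+\infty$.*

*Then $\{\mu_n\}$ converges to a minimizer of $f$, narrowly and in $W_p$ for $1\le p<2$. If $f$ is well posed, it converges in $W_2$.*

**Proof.** By proposition 6.1 and theorem 3.4 or 5.1, the sequence is $S$-QFM and minimizing, and it converges in $W_2$ when $f$ is well posed. In general it is bounded, and $\Lambda(\nu):=\lim W_2^2(\mu_n,\nu)$ exists for every $\nu\in S$.

By (6.1), every narrow cluster point belongs to $S$. If $\mu$ and $\mu'$ are two of them, (6.2) gives $W_2^2(\mu,\mu')+\Lambda(\mu)\le\Lambda(\mu')$ and the symmetric inequality. So $\mu=\mu'$. Finally, narrow convergence with bounded second moments implies convergence in $W_p$ for $p<2$. □

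**Remark 6.3.** The necessity of (1.1) is proved for the whole class (H), and already for its compact geodesic members. We do not know whether (1.1) can be relaxed in theorem 6.2 (i).
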